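\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Weak Strategyproof Random Matching\\ under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random assignment when each agent receives one object, preferences are strict, and the allowable deterministic allocations form an arbitrary fixed set. A leading example is a school that cancels any class below its minimum enrollment. The extension of the probabilistic serial mechanism to this setting is efficient and treats equals equally, but an agent can obtain a stochastically dominant lottery by misreporting. We prove that this failure can always be avoided. For every constraint, we construct a mechanism that is i) efficient with respect to first order stochastic dominance, ii) anonymous among agents whom the constraint treats alike, and iii) weak strategyproof. When the constraint depends only on enrollments, the mechanism is fully anonymous. We do not obtain envy freeness, neutrality, or a polynomial running time.
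\end{abstract}

\section{Introduction}

Classical Athens filled most of its offices by lot, and it required six thousand votes to be cast before an ostracism counted. Lotteries and quorums still meet whenever a school randomly assigns students to seminars or clubs, since a club with too few members does not run.

The benchmark for such problems is the probabilistic serial (PS) mechanism of Bogomolnaia and Moulin (2001), in which agents eat probability shares of their favorite available objects. Its outcome cannot be improved in the sense of first order stochastic dominance (SD), and it is anonymous and envy free. It is also weak strategyproof: no misreport yields a stochastically dominant lottery. Sandholtz and Tai (2026) show that, with unit demand, these properties survive when objects have minimums as well as capacities. Their mechanism specializes the Generalized Constrained Probabilistic Serial (GCPS) mechanism of Balbuzanov (2022), which accepts any set of allowable allocations. Under GCPS an agent may keep eating an object as long as the shares eaten so far can be completed to a lottery over allowable allocations.

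As Sandholtz and Tai point out, weak strategyproofness is lost at Balbuzanov's level of generality. In fact it is lost one step away from their model. Their minimums must always be met, whereas a school can usually cancel a club instead.

\begin{example}\label{exa:club}
There are three agents. Object $o_1$ is a club that has either three members or none, $o_2$ has one seat, and $o_3$ is unconstrained. Preferences are
\begin{align*}
1,2 &: o_1\succ o_2\succ o_3\\
3 &: o_3\succ o_2\succ o_1.
\end{align*}
Under GCPS, agents 1 and 2 eat $o_1$ and agent 3 eats $o_3$ until time $1/2$. At that point the club must run with probability exactly $1/2$. Agents 1 and 2 then share $o_2$ in the event that it does not run, so agent 1 receives $(1/2,1/4,1/4)$. Suppose he reports $o_2\succ o_1\succ o_3$ instead. He eats $o_2$ until time $1/2$, while agent 2 secures the club for both of them. He receives $(1/2,1/2,0)$, which dominates his truthful lottery.
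\end{example}

This raises the question of whether the manipulation is caused by the constraint or by the eating procedure. Any two of SD efficiency, anonymity and weak strategyproofness are easy to obtain. Serial dictatorship gives up anonymity, random serial dictatorship gives up SD efficiency, and GCPS gives up incentives. To our knowledge, it was not known whether all three are compatible in general, or even for every system of quorums.

We show that they are. Let $D$ be any nonempty set of allocations of one object to each agent, and let preferences over objects be strict. Theorem \ref{thm:main} gives a mechanism for $D$ that is SD efficient, weak strategyproof, and anonymous among agents who are interchangeable in $D$. Nothing else is assumed about $D$. The theorem covers quorums, admissible team sizes, budgets for opening classes, and overlapping diversity requirements. It also covers general demand when agents rank bundles.

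The mechanism commits to the entries of the random allocation in three stages. The first fixes, up to small adjustments, each agent's probability of his favorite object. The second does the same for his best remaining alternative, which we call his runner-up. The third fills in everything else. Each stage deters the misreports that it could reveal, and later adjustments are too small to undo this. Two probabilities per agent turn out to be enough: every misreport that changes his lottery lowers either his chance of his favorite or his chance of one of these two objects. The second stage is the hardest, because identical agents must share what they claim and the earlier commitments have made the problem fractional.

Most previous work extends the eating procedure. Budish, Che, Kojima and Milgrom (2013) allow bihierarchical ceilings, Fujishige, Sano and Zhan (2018) allow submodular supply constraints, and Bojko (2020) and Sandholtz and Tai (2026) allow minimums. The closest results at our level of generality are GCPS and the vigilant eating rule of Aziz and Brandl (2022). Both are SD efficient and treat equals equally, and they coincide in our setting. Quorums are studied by Bir\'o, Fleiner, Irving and Manlove (2010) and Monte and Tumennasan (2013). Root and Ahn (2020) and Imamura and Kawase (2025) study deterministic strategyproof mechanisms under general constraints.

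Several nearby results are negative. Ashlagi, Saberi and Shameli (2020) show that, in their model of type-specific quotas, SD efficiency and within-type envy freeness rule out weak strategyproofness. When agents receive several objects but rank only single objects, SD efficiency and weak strategyproofness are incompatible with envy freeness (Kojima, 2009), and with anonymity plus neutrality (Aziz, 2014). The latter combination is also impossible in voting with indifferences (Brandl, Brandt, Eberl and Geist, 2018).

Two of our devices have precedents. The first stage raises weights until constraints become tight, as in primal--dual algorithms such as that of Jain and Vazirani (2001). The third makes probabilities proportional to report-dependent scores, a device that Brandt and Lederer (2025) use to build weak strategyproof voting rules.

\section{Model}

Let $N$ be a finite set of agents and $O$ a finite set of objects. A \textbf{deterministic allocation} is a matrix $M\in\{0,1\}^{N\times O}$ with exactly one 1 in each row. A \textbf{constraint} is a nonempty set $D$ of deterministic allocations, which we call \textbf{allowable}. It does not depend on reported preferences. Being unassigned can be included as an object.

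For $E\subseteq D$, write $\Delta E=\operatorname{conv}(E)$. The \textbf{implementable} random allocations are the elements of $\Delta D$. A lottery over $E$ \textbf{generates} its mean matrix $\mu$, and we also say that it generates any subvector of $\mu$.

Each agent $i$ has a strict ranking $\succ_i$ of the objects. We write $\mu_i\geq_i^{FOSD}\nu_i$ if
\[
\sum_{j\succeq_i o}\mu_{ij}\geq\sum_{j\succeq_i o}\nu_{ij}\qquad\forall o\in O.
\]
A random allocation $\mu\in\Delta D$ is \textbf{SD efficient} if no $\nu\in\Delta D$ other than $\mu$ satisfies $\nu_i\geq_i^{FOSD}\mu_i$ for all $i$. A \textbf{mechanism} $f$ maps preference profiles into $\Delta D$, and it is SD efficient if all its outcomes are. It is \textbf{weak strategyproof} if, for all $\succ$, $i$ and $\succ_i'$,
\[
f_i(\succ_i',\succ_{-i})\geq_i^{FOSD}f_i(\succ)\quad\Rightarrow\quad f_i(\succ_i',\succ_{-i})=f_i(\succ).
\]

A constraint may itself discriminate between agents, so fairness must be defined relative to $D$. Two agents have the same \textbf{type} if swapping their rows maps $D$ onto itself. This is an equivalence relation. Let $G$ be the group of permutations of $N$ that preserve every agent's type. For $\sigma\in G$, let $\succ^\sigma$ and $\mu^\sigma$ give agent $\sigma(i)$ the ranking and the row of agent $i$. A mechanism is \textbf{anonymous within types} if it commutes with $G$; that is, $f(\succ^\sigma)=f(\succ)^\sigma$ for all $\sigma\in G$. In particular, agents with the same type and ranking receive the same lottery. If there is only one type, the mechanism is \textbf{anonymous}.

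We make one normalization. Give each type its own copy of every object, and delete the copies that the type never receives in $D$. Each agent ranks only his type's remaining copies, in the order induced by his original ranking. This changes none of the properties above. From now on, every object belongs to one type, and each agent of that type receives it in some allowable allocation. An agent's \textbf{favorite} $a_i$ is the best of his type's objects.

Distances are in the maximum norm unless stated otherwise. To \textbf{average} a vector or a lottery over a group of permutations is to replace it by the mean of its images.

\section{Commitments to partial random allocations}

An eating procedure records lower bounds on the entries of the final allocation. We instead record exact values for a few entries, and leave room to adjust them.

A \textbf{list system} $L$ gives each agent $i$ a list $L_i$ of one or two objects, beginning with his favorite. Write $\mu[L]=(\mu_{ij})_{i\in N,\,j\in L_i}$ for the listed entries, and let
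\[
P_L(E)=\{\mu[L]:\mu\in\Delta E\}.
\]
A point of this polytope is \textbf{maximal} if no other point of it is weakly larger in every coordinate. A profile of favorites $a=(a_i)_{i\in N}$ is itself a list system. Let $G_L$ be the group of permutations $\sigma$ with $L_{\sigma(i)}=L_i$ for all $i$. By our normalization, $G_L\subseteq G$.

The \textbf{carrier} in $E$ of a point $x\in P_L(E)$ is the set of allocations that have positive weight in some lottery over $E$ generating $x$.

\begin{lem}\label{lem:carrier}
Let $F$ be the carrier of $x$ in $E$.
\begin{enumerate}
\item[(i)] The point $x$ lies in the relative interior of $P_L(F)$. Every point of this relative interior is generated by a lottery with full support on $F$.
\item[(ii)] Every lottery over $E$ that generates a point of $P_L(F)$ is supported on $F$.
\item[(iii)] If $x$ is maximal in $P_L(E)$, then so is every point of $P_L(F)$.
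\end{enumerate}
\end{lem}
\begin{proof}
Appendix \ref{app:one}.
\end{proof}

Part (iii) says that a maximal commitment stays maximal however we reweight its carrier. We use this freedom to provide incentives without losing efficiency.

\section{Sequential commitment mechanism}

The first stage uses only the favorites.

\begin{prop}\label{prop:one}
For every $\varepsilon>0$ there is a map $a\mapsto x(a)\in P_a(D)$ that commutes with $G$ and has the following properties.
\begin{enumerate}
\item[(i)] The point $x(a)$ is maximal and strictly positive. Its coordinate sum is within $\varepsilon$ of the largest coordinate sum in $P_a(D)$.
\item[(ii)] Suppose $a'$ differs from $a$ exactly in the favorite of agent $i$. Then every $\nu\in\Delta D$ with $\nu[a']=x(a')$ has $\nu_{ia_i}<x_i(a)$.
\end{enumerate}
\end{prop}
\begin{proof}
Appendix \ref{app:one}.
\end{proof}

By (ii), an agent who misreports his favorite receives less of it, however the commitment is completed.

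Now fix $a$, and let $E$ be the carrier of $x(a)$ in $D$. All later stages take place inside $\Delta E$. If $x_i(a)<1$, agent $i$'s \textbf{runner-up} $s_i$ is the best object other than $a_i$ that he receives in some allocation of $E$. A \textbf{question} is a pair $(j,o)$ with $o\neq j$ such that some agent with favorite $j$ receives $o$ in some allocation of $E$. Since $E$ is invariant under $G_a$, every agent with favorite $j$ then does. The question asks which of these agents have runner-up $o$.

\begin{defn}
A \textbf{state} is a pair $(L,x)$. Each list $L_i$ is either $(a_i)$ or a question $(a_i,o)$, and $x\in P_L(E)$ satisfies:
\begin{enumerate}
\item[(S1)] $x$ is strictly positive and maximal in $P_L(E)$;
\item[(S2)] $x$ is invariant under $G_L$;
\item[(S3)] the favorite entries $(x_{ia_i})_{i\in N}$ lie in the relative interior of $P_a(E)$.
\end{enumerate}
\end{defn}

By Lemma \ref{lem:carrier}, $(a,x(a))$ is a state. The next result describes how to update a state after one question. The set $C$ consists of those who answer yes, and $C-i$ abbreviates $C\setminus\{i\}$.

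\begin{prop}\label{prop:two}
Let $(L,x)$ be a state and $(j,o)$ a question that is not anyone's list in $L$. Let $H$ be the set of agents with list $(j)$. For $C\subseteq H$, let $L^C$ be obtained by appending $o$ to the lists of the members of $C$. For every $\varepsilon>0$ there are states $(L^C,x^C)$, $C\subseteq H$, such that $C\mapsto x^C$ commutes with $G_L$, the $L$-entries of $x^C$ are within $\varepsilon$ of $x$, and the following hold whenever $i\in C$:
\begin{enumerate}
\item[(a)] $x^C_{ij}<x^{C-i}_{ij}$.
\item[(b)] Either $x^C_{ij}+x^C_{io}=1$, or
\[
x^C_{ij}+x^C_{io}>\nu_{ij}+\nu_{io}\qquad\text{for all }\nu\in\Delta E\text{ with }\nu[L^{C-i}]=x^{C-i}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Appendix \ref{app:two}.
\end{proof}

Part (a) deters a false yes, since answering yes costs a little of the favorite. Part (b) deters a false no, unless the truthful agent is committed one of $j$ and $o$ for sure. In that case the liar will receive his false runner-up with positive probability, and this deters him instead.

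After all questions are answered, the lists are \textbf{complete}: they contain every favorite and every runner-up.

\begin{prop}\label{prop:three}
Let $(L,x)$ be a state, and consider the profiles whose complete list system is $L$. For every $\varepsilon>0$ there is a map $g$ from these profiles to $\Delta E$ that is SD efficient (relative to $\Delta D$), commutes with $G_L$, and is weak strategyproof on these profiles. Moreover, $g(\succ)[L]$ is strictly positive and within $\varepsilon$ of $x$.
\end{prop}
\begin{proof}
Appendix \ref{app:three}.
\end{proof}

The idea is to add weight to allocations that give an agent his runner-up, in an amount that encodes his reported ranking. More weight lowers his chance of his favorite. Less weight raises his chance of falling below his runner-up. Neither change is an improvement in stochastic dominance.

\begin{defn}
\textbf{Sequential commitment (SC) mechanism.} Fix an order on pairs of objects. Given reports with favorites $a$, start from the state $(a,x(a))$ of Proposition \ref{prop:one}. Take the questions in order. At question $(j,o)$, move to the state $(L^C,x^C)$ of Proposition \ref{prop:two}, where $C=\{i:(a_i,s_i)=(j,o)\}$. After the last question, output the allocation of Proposition \ref{prop:three}. The tolerance used at each step may depend on the favorites and on the earlier answers.
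\end{defn}

\begin{thm}\label{thm:main}
Let agents have unit demand and strict preferences, let $D$ be any constraint, and let $\varepsilon>0$. The SC mechanism can be specified so that it is SD efficient, anonymous within types, and weak strategyproof. In addition, it gives every agent his favorite with positive probability, and the expected number of agents who receive their favorites is within $\varepsilon$ of the maximum over $D$.
\end{thm}
\begin{proof}
Appendix \ref{app:main}.
\end{proof}

The three main properties hold exactly; $\varepsilon$ enters only in the last assertion. If $D$ is defined by the enrollments $\sum_iM_{ij}$ alone, all agents have the same type, which gives the following.

\begin{cor}
With unit demand and strict preferences, every satisfiable constraint on the vector of enrollments admits an SD efficient, anonymous, weak strategyproof mechanism. This includes the case in which each object $j$ must either be closed or have between $m_j$ and $c_j$ members.
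\end{cor}

\begin{rem}
Weak strategyproofness cannot be replaced by strategyproofness, under which the truthful lottery must weakly dominate every other. Bogomolnaia and Moulin (2001) show that this already fails in one-to-one assignment with four agents.
\end{rem}

\begin{example}
Return to Example \ref{exa:club}. Under truthful reports, running the club gives two agents their favorites, and cancelling it gives only one agent his favorite. The SC mechanism runs the club with probability close to one. If agent 1 reports $o_2$ as his favorite, these counts are reversed and the club runs with probability close to zero. He can no longer rely on agent 2 to secure it.
\end{example}

\subsection{General demand}

Suppose that each agent receives a bundle, for instance $d$ distinct classes, and that any fixed nonempty set of bundle allocations is allowable. Treating bundles as objects gives the following.

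\begin{cor}
If agents have strict rankings of bundles, and stochastic dominance is taken with respect to these rankings, then there is a mechanism that is SD efficient, anonymous within types, and weak strategyproof.
\end{cor}

This does not conflict with Kojima (2009) or Aziz (2014). Their agents rank single objects and compare expected quantities of objects, which is a different dominance relation.

\subsection{Implementation}

Every stage works with lotteries over $D$, so the constraint holds in every realization and no decomposition theorem is needed. However, the construction uses the whole set $D$ and a tree that can have exponential size, and some of its probabilities are extremely small. Theorem \ref{thm:main} should be read as a compatibility theorem rather than as a practical algorithm.

\section{Conclusion}

With unit demand and strict preferences, no constraint forces a choice among SD efficiency, anonymity within types, and weak strategyproofness. The manipulability of GCPS, which appears as soon as a club can be cancelled, comes from the eating procedure.

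Our mechanism does not match everything that eating achieves with mandatory minimums. We do not obtain envy freeness or a polynomial running time, and the mechanism uses fixed orders on objects, so we do not obtain neutrality. We leave open whether neutrality can be added for every constraint, and whether quorums admit a simple mechanism with the same three properties.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Ashlagi, I., Saberi, A., \& Shameli, A. (2020). Assignment mechanisms under distributional constraints. \emph{Operations Research}, 68(2).

Aziz, H. (2014). Random assignment with multi-unit demands. arXiv:1401.7700.

Aziz, H., \& Brandl, F. (2022). The vigilant eating rule: A general approach for probabilistic economic design with constraints. \emph{Games and Economic Behavior}, 135.

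Balbuzanov, I. (2022). Constrained random matching. \emph{Journal of Economic Theory}, 203, 105472.

Bir\'o, P., Fleiner, T., Irving, R. W., \& Manlove, D. F. (2010). The college admissions problem with lower and common quotas. \emph{Theoretical Computer Science}, 411.

Bogomolnaia, A., \& Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2).

Bojko, M. (2020). The probabilistic serial and random priority mechanisms with minimum quotas. arXiv:2012.11028.

Brandl, F., Brandt, F., Eberl, M., \& Geist, C. (2018). Proving the incompatibility of efficiency and strategyproofness via SMT solving. \emph{Journal of the ACM}, 65(2).

Brandt, F., \& Lederer, P. (2025). Weak strategyproofness in randomized social choice. \emph{Proceedings of the AAAI Conference on Artificial Intelligence}.

Budish, E., Che, Y.-K., Kojima, F., \& Milgrom, P. (2013). Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103(2).

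Fujishige, S., Sano, Y., \& Zhan, P. (2018). The random assignment problem with submodular constraints on goods. \emph{ACM Transactions on Economics and Computation}, 6(1).

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4).

Imamura, K., \& Kawase, Y. (2025). Efficient and strategy-proof mechanism under general constraints. \emph{Theoretical Economics}, 20, 481--509.

Jain, K., \& Vazirani, V. V. (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal of the ACM}, 48(2).

Kojima, F. (2009). Random assignment of multiple indivisible objects. \emph{Mathematical Social Sciences}, 57(1).

Monte, D., \& Tumennasan, N. (2013). Matching with quorums. \emph{Economics Letters}, 120(1).

Root, J., \& Ahn, D. S. (2020). Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776.

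Sandholtz, W., \& Tai, A. (2026). Random matching with minimums. arXiv:2605.26367.
\par
\endgroup

\appendix

\section{Proofs}

\subsection{Proofs of Lemma \ref{lem:carrier} and Proposition \ref{prop:one}}\label{app:one}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:carrier}.}]
For each $M\in F$, take a lottery that generates $x$ and uses $M$. The mean of these lotteries has full support on $F$. The relative interior of the convex hull of finitely many points consists of their convex combinations with all coefficients positive. This proves (i).

Let $x'\in P_L(F)$. By (i), $x=\lambda x'+(1-\lambda)x''$ for some $\lambda\in(0,1)$ and $x''\in P_L(F)$. Any lottery over $E$ generating $x'$ is therefore a component of one generating $x$, which proves (ii). Replacing $x'$ by a larger point of $P_L(E)$ would give a point larger than $x$, which proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:one}.}]
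Let
\[
Y=\Big\{y\in\mathbb Z_+^O:\ \text{some }M\in D\text{ has }\textstyle\sum_iM_{ij}\geq y_j\text{ for all }j\Big\}.
\]
By our normalization, $Y$ contains every unit vector $e_j$. Given favorites $a$, let $b_j$ be the number of agents with favorite $j$. For $M\in D$, let $y^a(M)_j$ be the number of them who receive $j$. Then $y^a(M)\in Y$ and $y^a(M)\leq b$. Conversely, if $y\in Y$ and $y\leq b$, then permuting agents within types gives some $M\in D$ with $y^a(M)\geq y$.

\medskip
\noindent\emph{A tree.} We define a finite tree that does not depend on the reports. Its nodes are the sequences $h=(y^1,\ldots,y^t)$ in $Y$ such that each vector is positive at some object where all earlier vectors vanish. The root is the empty sequence, and the depth is at most $|O|$. Let $U(h)$ be the set of objects where all vectors of $h$ vanish.

Every node $h$ other than the root has a value $V^h=\sum_jy^1_j$ and a price vector $w^h$. For a child of the root, $w^h=\mathbf 1$. For a child $(h,y)$ of any other node $h$, set
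\[
\tau_h(y)=\frac{V^h-w^h\cdot y}{\sum_{j\in U(h)}y_j},\qquad w^{(h,y)}=w^h+\tau_h(y)\,\mathbf 1_{U(h)}.
\]
By induction, $w^h\cdot y^k=V^h$ for every vector $y^k$ of $h$. Order the children of the root by decreasing value, and the children of any other node $h$ by increasing $\tau_h$. Break ties in a fixed way.

The \emph{path of $b$} starts at the root. From node $h$ it moves to the first child $(h,y)$ with $y\leq b$, and it stops if there is none. Say that a nonroot node $h$ \emph{bounds} $b$ if $w^h\cdot y\leq V^h$ for all $y\in Y$ with $y\leq b$. We will use the following fact.
\begin{quote}
$(*)$ Let $g$ be the root or a node that bounds $b$. If $h$ is a child of $g$, and no child $(g,y)$ with $y\leq b$ comes before $h$, then $h$ bounds $b$.
\end{quote}
For the root this follows from the order by value. Otherwise, take $y\in Y$ with $y\leq b$. If $y$ vanishes on $U(g)$, then $w^h\cdot y=w^g\cdot y\leq V^g$. If not, the price increase from $g$ to $h$ is at most $\tau_g(y)$, so again $w^h\cdot y\leq V^g=V^h$.

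By $(*)$, every nonroot node on the path of $b$ bounds $b$. The price increases along the path are therefore nonnegative, so $w^h\geq\mathbf 1$ on it. Also $V^h\leq|N|$ on it.

\medskip
\noindent\emph{Weights.} Enumerate the proper descendants of a node recursively. First write its children in order. Then append the enumerations of the children's proper descendants, taking the children in \emph{reverse} order. Apply this to the root, and give the $k$th node the weight $\eta^k$, where $\eta\in(0,1)$ will be small. Write $\omega(h)$ for the weight of $h$, and $g\gg h$ if $\omega(h)\leq\eta\,\omega(g)$. Then:
\begin{quote}
$(**)$ A nonroot node is $\gg$ each of its proper descendants. If $h$ comes before its sibling $h'$, then $h\gg g'\gg g$ whenever $g'$ is $h'$ or a descendant of $h'$, and $g$ is a proper descendant of $h$. The relation $h\gg g'$ holds even if $h$ has no descendants.
\end{quote}

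Let the path of $b$ end at $z=(y^1,\ldots,y^t)$, and let $\omega_1>\cdots>\omega_t$ be the weights of its nonroot nodes. Define
\[
\bar y=\frac{\sum_k\omega_ky^k}{\sum_k\omega_k},\qquad x_i(a)=\frac{\bar y_{a_i}}{b_{a_i}}.
\]
This map commutes with $G$.

\medskip
\noindent\emph{Property (i).} For each $k$, some $M\in D$ has $y^a(M)\geq y^k$. Equality holds because $z$ bounds $b$, $w^z\geq\mathbf 1$ and $w^z\cdot y^k=V^z$. Mixing these allocations and averaging over $G_a$ shows that $x(a)\in P_a(D)$. The function $x\mapsto\sum_iw^z_{a_i}x_i$ is at most $V^z$ on $P_a(D)$ and equals $V^z$ at $x(a)$. Hence $x(a)$ is maximal.

No favorite $j$ lies in $U(z)$, since the path could otherwise continue with $e_j$. Therefore
\begin{equation}\label{eq:lower}
x_i(a)\geq\frac{\omega(z)}{|N|\,|O|\,\omega_1}>0.
\end{equation}
Finally, $V^z$ is the largest coordinate sum in $P_a(D)$, and $\sum_ix_i(a)=\sum_j\bar y_j\to V^z$ as $\eta\to0$.

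\medskip
\noindent\emph{Property (ii).} Use primes for the data associated with $a'$, so that $b'=b-e_{a_i}+e_{a_i'}$. Let $h$ be a nonroot node on the path of $b'$ that also bounds $b$. Every $M\in D$ has $w^h\cdot y^{a'}(M)\leq V^h$. If $M$ gives $a_i$ to $i$, then $y^{a'}(M)+e_{a_i}=y^a(M)$, so $w^h\cdot y^{a'}(M)\leq V^h-1$. In both cases $M_{ia_i}\leq V^h-w^h\cdot y^{a'}(M)$. Taking expectations, every $\nu\in\Delta D$ with $\nu[a']=x(a')$ satisfies
\begin{equation}\label{eq:upper}
\nu_{ia_i}\leq V^h-w^h\cdot\bar y'\leq\frac{|N|}{\omega_1'}\sum_{g\text{ after }h\text{ on the path of }b'}\omega(g).
\end{equation}

If the two paths coincide, take $h=z$. Then $\nu_{ia_i}=0<x_i(a)$. Otherwise let $g$ be their last common node. Let $h=(g,y)$ be the first child of $g$ that lies on either path. Constants in $O(\cdot)$ below depend only on $|N|$ and $|O|$.

\medskip
\noindent\emph{Case 1. $h$ lies on the path of $b'$.} By $(*)$, $h$ bounds $b$. By $(**)$, $z$ is $\gg$ every proper descendant of $h$, and $\omega_1'\geq\omega_1$. So \eqref{eq:upper} gives $\nu_{ia_i}=O(\eta\,\omega(z)/\omega_1)$. For small $\eta$, this is below the bound in \eqref{eq:lower}.

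\medskip
\noindent\emph{Case 2. $h$ lies on the path of $b$, and $g$ is not the root.} We have $y\leq b$ and $y\not\leq b'$, so $y_{a_i}=b_{a_i}$. Hence $x_i(a)\geq\omega(h)/(|O|\,\omega_1)$. Apply \eqref{eq:upper} at $g$. Since $\omega_1'=\omega_1$, and $h$ is $\gg$ every node after $g$ on the path of $b'$, we get $\nu_{ia_i}=O(\eta\,\omega(h)/\omega_1)$. This is less than $x_i(a)$ for small $\eta$.

\medskip
\noindent\emph{Case 3. $h$ lies on the path of $b$, and $g$ is the root.} Again $y_{a_i}=b_{a_i}$, and now $y=y^1$. By $(**)$,
\[
1-x_i(a)\leq\frac{1}{\omega_1}\sum_{k\geq2}\omega_k=O(\eta\,\omega(z')/\omega_1).
\]
On the other hand, \eqref{eq:lower} for $a'$ and $\omega_1'\leq\omega_1$ give
\[
1-\nu_{ia_i}\geq\nu_{ia_i'}=x_i(a')\geq\frac{\omega(z')}{|N|\,|O|\,\omega_1}.
\]
Thus $\nu_{ia_i}<x_i(a)$ for small $\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

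If $H$ is empty, keep the state unchanged. Otherwise let $n=|H|$, and let $A=x_{kj}$, which is the same for all $k\in H$. By (S1), $A>0$. By (S3), the favorite entries of $x$ are generated by a lottery with full support on $E$, so $A<1$. Let $F$ be the carrier of $x$ in $E$. It is invariant under $G_L$, and in particular under swapping two members of $H$. The stabilizer of $C$ in $G_L$ is $G_{L^C}$.

Throughout, $c=|C|$, and $C'=C-i$ for a given $i\in C$. There are two situations, according to whether members of $H$ ever receive $o$ in $F$. For the first we use a standard error bound.

\begin{thm*}[Hoffman, 1952]
If the polyhedron $Z=\{z:Bz\leq d\}$ is nonempty, there is a constant $\kappa$ such that every point $z$ is within distance $\kappa\,\|(Bz-d)^+\|$ of $Z$.
\end{thm*}

\begin{proof}[\textbf{Proof when no member of $H$ receives $o$ in $F$.}]
Choose a $G_L$-invariant $\mu\in\Delta E$ with $\mu[L]=x$. By (S3) there is also a $G_L$-invariant $\bar\mu\in\Delta E$ with the same favorite entries and with $\bar\mu_{ko}=\beta>0$ for all $k\in H$. For $k\in H$, let $\nu^k$ be the mean of the allocations in $E$ that give $o$ to $k$. For small $\delta>0$, put $\delta_0=0$, $\delta_c=\delta^{n+1-c}$ for $c\geq1$, and $\xi=\delta^{n+1}$. Define
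\[
\mu^C=\frac{(1-\delta_c)\mu+\delta_c\bar\mu+\xi\sum_{k\in C}\nu^k}{1+c\,\xi}.
\]
Among the points of $P_{L^C}(E)$ that are at least $\mu^C[L^C]$, keep those with the largest coordinate sum. Let $x^C$ be the one of least Euclidean norm. It is maximal and strictly positive, and $C\mapsto x^C$ commutes with $G_L$.

Every point of $P_a(E)$ is maximal by Lemma \ref{lem:carrier}(iii). So $x^C$ has the same favorite entries as $\mu^C$. Since $\nu^i_{ij}=0$,
\[
x^C_{ij}=\frac{A+\xi\sum_{k\in C'}\nu^k_{ij}}{1+c\,\xi}<\frac{A+\xi\sum_{k\in C'}\nu^k_{ij}}{1+(c-1)\xi}=x^{C'}_{ij},
\]
which is (a).

Let $Z=\{\nu\in\Delta E:\nu[L]\geq x\}$. Since $x$ is maximal, every $\nu\in Z$ has $\nu[L]=x$. It therefore lies in $\Delta F$ and has $\nu_{io}=0$. Also $\mu^C[L]\geq x-O(\delta_c)\mathbf 1$. By Hoffman's theorem, every $\nu\in\Delta E$ with $\nu[L^C]=x^C$ is within $O(\delta_c)$ of $Z$. Thus the $L$-entries of $x^C$ tend to $x$ as $\delta\to0$, which gives the tolerance and (S3).

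The same estimate for $C'$ shows that every $\nu$ in (b) has $\nu_{ij}+\nu_{io}\leq A+O(\delta_{c-1})$. On the other hand,
\[
x^C_{ij}+x^C_{io}\geq\mu^C_{ij}+\mu^C_{io}\geq A+\beta\delta_c-O(\xi).
\]
Both $\delta_{c-1}$ and $\xi$ are at most $\delta\,\delta_c$, so (b) holds for small $\delta$.
\end{proof}

\begin{proof}[\textbf{Proof when members of $H$ receive $o$ in $F$.}]
Say that $k\in H$ \emph{misses} if he receives neither $j$ nor $o$, and let $R_k(\mu)=1-\mu_{kj}-\mu_{ko}$. Let $T$ be the linear space parallel to $P_L(F)$. For $v\in P_L(F)-x$, define
\[
\rho_C(v)=\min\Big\{\sum_{k\in C}R_k(\mu):\ \mu\in\Delta F,\ \mu[L]=x+v\Big\}.
\]
As the value of a linear program, $\rho_C$ is convex and piecewise linear. Its domain is a neighborhood of $0$ in $T$. So near $0$ we can write $\rho_C(v)=\rho_C(0)+\varphi_C(v)$, where $\varphi_C$ is a maximum of finitely many linear functions on $T$. In particular, $\varphi_C$ is positively homogeneous, subadditive and Lipschitz.

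For $c\geq1$, let $r_c=\rho_C(0)/c$, which depends only on $c$. Put $r_0=r_1$. If a minimizer for $\rho_C(0)$ is averaged over $G_{L^C}$, each member of $C$ misses with probability $r_c$. Hence $r_{c-1}\leq r_c$. A lottery with full support on $F$ generates $x$ and sometimes gives $o$ to each member of $H$. Hence $r_c<1-A$.

\medskip
\noindent\emph{Reduction to a choice of directions.} We will choose vectors $v^C\in T$, with $v^\emptyset=0$, such that $C\mapsto v^C$ commutes with $G_L$. For small $\delta>0$, let $x^C$ have $L$-entries $x+\delta v^C$, and new entries
\[
x^C_{ko}=1-x^C_{kj}-\rho_C(\delta v^C)/c\qquad(k\in C).
\]
Averaging a minimizer over $G_{L^C}$ shows that $x^C\in P_{L^C}(E)$. Consider any point of $P_{L^C}(E)$ that is at least $x^C$. By Lemma \ref{lem:carrier}, it has the same $L$-entries and is generated by a lottery over $F$. By the definition of $\rho_C$, it then equals $x^C$. So $x^C$ is maximal. For small $\delta$, it is strictly positive, satisfies (S3), and meets the tolerance. Thus $(L^C,x^C)$ is a state.

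Write $\psi=\varphi_C-\varphi_{C'}$. Any $\nu$ as in (b) lies in $\Delta F$ and has $\sum_{k\in C'}R_k(\nu)=\rho_{C'}(\delta v^{C'})$. Therefore
\[
R_i(\nu)\geq\rho_C(\delta v^{C'})-\rho_{C'}(\delta v^{C'})=r_c+(c-1)(r_c-r_{c-1})+\delta\,\psi(v^{C'}),
\]
whereas
\[
1-x^C_{ij}-x^C_{io}=r_c+\delta\,\varphi_C(v^C)/c.
\]
If $r_c>r_{c-1}$, then $c\geq2$ and (b) holds for all small $\delta$. So (a) and (b) follow once we arrange:
\begin{enumerate}
\item[(A)] $v^C_{ij}<v^{C'}_{ij}$.
\item[(B)] If $r_c=r_{c-1}>0$, then $\varphi_C(v^C)/c<\psi(v^{C'})$. If $r_c=0$, then $\varphi_C(v^C)\leq0$.
\end{enumerate}
Call $F$ \emph{rigid} if all its allocations give $j$ to the same number of members of $H$. In that case $\sum_{k\in H}v_{kj}=0$ for all $v\in T$. We also arrange an auxiliary condition:
\begin{enumerate}
\item[(C)] If $F$ is rigid and $H\setminus C=\{\ell\}$, then $v^C_{\ell j}>0$.
\end{enumerate}

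\medskip
\noindent\emph{Choosing the directions.} We proceed by induction on $c=1,\ldots,n$. At each size, fix one pair $(C,i)$, choose a $G_{L^C}$-invariant vector $v^C$, and transfer it to the other sets of that size by $G_L$. Since $G_L$ acts transitively on such pairs, it is enough to check the conditions for the fixed pair.

For $M\in F$, let $u(M)\in T$ be the average of $M[L]-x$ over $G_{L^C}$. Mixing a minimizer for $\rho_C(0)$ with the average of $M$ shows that
\begin{equation}\label{eq:good}
\varphi_C(u(M))\leq-c\,r_c\qquad\text{if no member of $C$ misses in $M$.}
\end{equation}

\medskip
\noindent\emph{Case 1. $r_c>r_{c-1}$.} Condition (B) is vacuous. Suppose some $M\in F$ gives $j$ to fewer than $cA$ members of $C$. Then $u(M)_{kj}<0$ for all $k\in C$. So $v^C=\Lambda u(M)$ satisfies (A) for large $\Lambda$, and it satisfies (C).

Otherwise every $M\in F$ gives $j$ to exactly $cA$ members of $C$, since a lottery with full support on $F$ generates $x$. As $0<cA<c$, in every allocation some member of $C$ receives $j$ and some member does not. If there were an agent in $H\setminus C$, swapping him with one of these two would change the count. Hence $C=H$ and $F$ is rigid. Take $v^H=0$. Then (A) is condition (C) for $C'$.

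\medskip
\noindent\emph{Case 2. $r_c=r_{c-1}$, and some $M\in F$ gives $o$ to every member of $C$.} This case includes $c=1$. We have $u(M)_{kj}=-A<0$ for all $k\in C$. By \eqref{eq:good}, $v^C=\Lambda u(M)$ satisfies (A), (B) and (C) for large $\Lambda$.

\medskip
\noindent\emph{Case 3. $r_c=r_{c-1}=r$, and no allocation in $F$ gives $o$ to every member of $C$.} Then $c\geq2$. Here a direction that reduces misses may give more of $j$ to $C$, which works against (A). We compensate by modifying $v^{C'}$.

Let $p$ be a $G_{L^C}$-invariant lottery over $F$ that attains $\rho_C(0)$. Each member of $C$ misses with probability $r$, so $p$ also attains $\rho_{C'}(0)$. Since $r<1-A$, some $M$ in the support of $p$ gives $o$ to $i$. No member of $C'$ misses in $M$. Otherwise, swapping him with $i$ would preserve $M[L]$ and reduce the misses of $C'$, contrary to the optimality of $p$. Some member of $C'$ does not receive $o$ in $M$, and therefore receives $j$. Let $\widehat M$ be obtained by swapping him with $i$.

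Moving weight from $M$ to $\widehat M$ passes probability of $j$ from $C'$ to $i$ and changes no one's misses. Let $\pi\in T$ be the average of $\widehat M[L]-M[L]$ over $G_{L^{C'}}$. Its only nonzero entries are
\[
\pi_{kj}=-\frac1{c-1}\quad(k\in C'),\qquad\pi_{kj}=\frac1{n-c+1}\quad(k\in H\setminus C').
\]
We claim that
\begin{equation}\label{eq:free}
\varphi_{C'}(\pi)\leq0\leq\varphi_C(\pi).
\end{equation}
For the first inequality, move a small weight from $M$ to $\widehat M$ in $p$ and average over $G_{L^{C'}}$.

For the second, let $q$ be any lottery over $F$ that generates $x+\delta\pi$, with $\delta>0$. In expectation, $q$ gives $j$ to $nA$ members of $H$ and to at most $cA$ members of $C$. In each allocation, repeatedly swap a member of $C$ who does not have $j$ with a member of $H\setminus C$ who does, until this is impossible. Call the resulting lottery $q^+$. The swaps create no misses in $C$. If $m$ members of $H$ have $j$, then afterwards $\min\{c,m\}\geq cm/n$ members of $C$ do. So $q^+$ gives $j$ to at least $cA$ members of $C$ in expectation, and some mixture of $q$ and $q^+$ gives it to exactly $cA$. Averaged over $G_{L^C}$, this mixture generates $x$. Hence $\rho_C(0)\leq\rho_C(\delta\pi)$, which proves \eqref{eq:free}.

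Let $K$ be a Lipschitz constant for $\psi$. By \eqref{eq:free}, $\psi(\xi\pi)\geq0$ for all $\xi\geq0$. Therefore
\begin{equation}\label{eq:uniform}
\psi(v^{C'}+\xi\pi)\geq-K\|v^{C'}\|\qquad\text{for all }\xi\geq0.
\end{equation}

Next we choose $M^*\in F$ in which no member of $C$ misses. If $C=H$, take $M^*=M$. Otherwise pick $\ell\in H\setminus C$, and let $M^*$ be an allocation in the support of $p$ that gives $j$ to $\ell$. Suppose that a member of $C$ misses in $M^*$. By the invariance of $p$, its support contains an allocation in which $\ell$ receives $j$ and a member of $C'$ misses. Swap these two agents on a small weight, and move the same weight from $M$ to $\widehat M$. The expected numbers of agents receiving $j$ in $C'$ and in $H\setminus C'$ are unchanged, and the misses of $C'$ fall. Averaging over $G_{L^{C'}}$ gives a lottery that generates $x$ and contradicts the optimality of $p$ for $C'$.

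Set $v^C=\Lambda u(M^*)$ with $\Lambda>0$. If $r>0$, take $\Lambda$ so large that $\Lambda r>K\|v^{C'}\|$. Condition (C) holds, because $u(M^*)_{\ell j}=1-A$ when $H\setminus C=\{\ell\}$. Finally, replace $v^{C'}$ by $v^{C'}+\xi\pi$, and make the corresponding replacement for every set of size $c-1$. Since $\pi_{ij}>0$, condition (A) holds for large $\xi$. Condition (B) holds for every $\xi\geq0$, by \eqref{eq:good} and \eqref{eq:uniform}.

The replacement preserves the conditions at size $c-1$. It lowers $v^{C'}_{kj}$ for $k\in C'$, which preserves (A). It does not raise $\varphi_{C'}(v^{C'})$, by subadditivity and \eqref{eq:free}, which preserves (B). It raises $v^{C'}_{kj}$ for $k\in H\setminus C'$, which preserves (C). The conditions at smaller sizes do not involve $v^{C'}$. This completes the induction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:three}}\label{app:three}

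\begin{proof}
We may assume that some profile has complete list system $L$. Let $F$ be the carrier of $x$ in $E$, and let $I$ be the set of agents whose entries in $x$ sum to less than one. Each $k\in I$ has a list $(a_k,s_k)$. Let $\nu^k$ be the mean of the allocations in $F$ that give $s_k$ to $k$. Such allocations exist by (S1). Label all rankings with distinct positive integers $\theta(\succ_k)$, and set
\[
x^*(\succ)=\frac{x+\delta\sum_{k\in I}\theta(\succ_k)\,\nu^k[L]}{W(\succ)},\qquad W(\succ)=1+\delta\sum_{k\in I}\theta(\succ_k).
\]
For small $\delta>0$, this point is strictly positive and within $\varepsilon$ of $x$. It lies in $P_L(F)$, so it is maximal in $P_L(E)$.

Among all $\mu\in\Delta E$ with $\mu[L]=x^*(\succ)$, keep those that minimize the sum of the agents' expected ranks. Let $g(\succ)$ be the one of least Euclidean norm. The map $g$ commutes with $G_L$.

\medskip
\noindent\emph{SD efficiency.} Let $\mu=g(\succ)$, and suppose $\nu\in\Delta D$ has $\nu_i\geq_i^{FOSD}\mu_i$ for all $i$. Then $\nu[a]\geq\mu[a]$. By Lemma \ref{lem:carrier}, applied to $x(a)$ in $D$, we get $\nu[a]=\mu[a]$ and $\nu\in\Delta E$. Within $E$, no agent receives an object ranked strictly between his favorite and his runner-up. Hence $\nu[L]\geq\mu[L]$, and maximality gives $\nu[L]=x^*(\succ)$. If $\nu\neq\mu$, then $\nu$ has a smaller sum of expected ranks, a contradiction.

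\medskip
\noindent\emph{Weak strategyproofness.} An agent outside $I$ receives a listed object in every allocation of $F$. His lottery is therefore determined by $x^*$, which does not depend on his report. For $i\in I$, let $R_i(\mu)=1-\mu_{ia_i}-\mu_{is_i}$. Since $\nu^i$ gives him $s_i$ for sure,
\[
g(\succ)_{ia_i}=\frac{x_{ia_i}+\delta\sum_{k\in I-i}\theta(\succ_k)\,\nu^k_{ia_i}}{W(\succ)},\qquad
R_i(g(\succ))=\frac{R_i(x)+\delta\sum_{k\in I-i}\theta(\succ_k)\,R_i(\nu^k)}{W(\succ)}.
\]
Both numerators are positive and independent of his report, and every misreport changes $W$. If $W$ rises, his probability of $a_i$ falls. If $W$ falls, his probability of an object worse than $s_i$ rises. In neither case does the new lottery weakly dominate the truthful one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix the favorites $a$, and number the questions $1,\ldots,\bar t$ in order. After $t$ questions, agent $i$'s list is $(a_i,s_i)$ if this pair is among the first $t$ questions, and $(a_i)$ otherwise. Let $\mathcal R_t(L)$ be the set of profiles with favorites $a$ that produce the list system $L$ after $t$ questions.

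\begin{lem}\label{lem:continue}
For every $t$, every state $(L,x)$ and every $\varepsilon>0$, the remaining steps of the SC mechanism can be specified so that the resulting map $g:\mathcal R_t(L)\to\Delta E$ has these properties:
\begin{enumerate}
\item[(i)] It is SD efficient, commutes with $G_L$, and is weak strategyproof on $\mathcal R_t(L)$.
\item[(ii)] Every agent who has a runner-up receives it with positive probability.
\item[(iii)] The point $g(\succ)[L]$ is within $\varepsilon$ of $x$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:continue}]
We use backward induction on $t$. The statement is vacuous if $\mathcal R_t(L)$ is empty, and for $t=\bar t$ it is Proposition \ref{prop:three}. Otherwise let $(j,o)$ be question $t+1$. Apply Proposition \ref{prop:two} with tolerance $\varepsilon/2$. The sets $\mathcal R_{t+1}(L^C)$, $C\subseteq H$, partition $\mathcal R_t(L)$.

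Since $\Delta E$ is compact, the strict inequalities in that proposition survive small errors. That is, there is $\varepsilon'\in(0,\varepsilon/2)$ with the following property. Let $i\in C$ and $\mu,\nu\in\Delta E$, where $\mu[L^C]$ is within $\varepsilon'$ of $x^C$ and $\nu[L^{C-i}]$ is within $\varepsilon'$ of $x^{C-i}$. Then
\begin{equation}\label{eq:yes}
\mu_{ij}<\nu_{ij},
\end{equation}
and, unless $x^C_{ij}+x^C_{io}=1$,
\begin{equation}\label{eq:no}
\mu_{ij}+\mu_{io}>\nu_{ij}+\nu_{io}.
\end{equation}

We choose the continuations in increasing order of $c=|C|$. For one set $C$ of size $c$, apply the induction hypothesis to $(L^C,x^C)$ with a tolerance $\varepsilon_c\leq\varepsilon'$, and call the result $g^C$. Extend it to the other sets of that size by
\[
g^{\sigma(C)}(\succ^\sigma)=g^C(\succ)^\sigma\qquad(\sigma\in G_L).
\]
This is well defined because $g^C$ commutes with the stabilizer of $C$. Let $\gamma_c>0$ be the least probability with which any agent receives his reported runner-up under these maps, and put $\gamma_c=1$ if their domains are empty. Choose the next tolerance so that $2\varepsilon_{c+1}<\gamma_c$.

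Let $g$ be the union of the maps $g^C$. All required properties except weak strategyproofness are immediate. A misreport that leaves $C$ unchanged is covered by the induction hypothesis. Otherwise agent $i$ changes his answer to $(j,o)$. Let $\mu$ be the outcome when he answers yes, with yes-set $C$. Let $\nu$ be the outcome when he answers no, with yes-set $C-i$.

If the true answer is no, then \eqref{eq:yes} shows that the misreport lowers his probability of his favorite.

If the true answer is yes, then $j$ and $o$ are the two best objects he can receive in $E$. So it suffices to establish \eqref{eq:no}. Only the case $x^C_{ij}+x^C_{io}=1$ remains. There $\mu_{ij}+\mu_{io}\geq1-2\varepsilon_c$. Under the misreport his runner-up is neither $j$ nor $o$, so
\[
\nu_{ij}+\nu_{io}\leq1-\gamma_{c-1}<1-2\varepsilon_c.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}.}]
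Apply Proposition \ref{prop:one} with tolerance $\varepsilon/2$. There are finitely many profiles of favorites, and $\Delta D$ is compact. So we can choose $\varepsilon'\in(0,\varepsilon/(2|N|))$, smaller than every $x_i(a)$, with the following property. If $a'$ differs from $a$ exactly in agent $i$'s favorite, and $\mu,\nu\in\Delta D$ have $\mu[a]$ within $\varepsilon'$ of $x(a)$ and $\nu[a']$ within $\varepsilon'$ of $x(a')$, then $\nu_{ia_i}<\mu_{ia_i}$.

Choose one profile $a$ in each orbit of $G$. Apply Lemma \ref{lem:continue} with $t=0$, the state $(a,x(a))$ and tolerance $\varepsilon'$. Extend the result to the rest of the orbit by relabeling agents. This is well defined because the map commutes with the stabilizer $G_a$.

The resulting mechanism is SD efficient and anonymous within types. A misreport that changes an agent's favorite strictly lowers his probability of his true favorite, by the choice of $\varepsilon'$. All other misreports are covered by Lemma \ref{lem:continue}. Hence the mechanism is weak strategyproof. The assertions about favorites follow from Proposition \ref{prop:one}(i) and the bounds on $\varepsilon'$.
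\end{proof}

\end{document}
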